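# Online DR-Submodular Maximization with Stochastic Cumulative Constraints: Optimal Ratios Beyond 1 − 1/e

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online maximization of monotone DR-submodular utilities under a linear budget with i.i.d. costs of unknown mean. Raut, Sadeghi and Fazel (2020) obtained $O(\sqrt T)$ regret against a $1-1/e$ fraction of the best feasible action, with $\tilde O(\sqrt T)$ budget violation. We raise this fraction on every instance. Let $d\in(0,1]$ be the density of the feasible set; on a box domain, this is the fraction of the full allocation that the budget affords. Our algorithm attains the ratio

$$
\alpha(d)=\begin{cases}1-(1-d)^{1/d},& d\le 1/2,\\[2pt] 1-\dfrac{1-d}{1+2\sqrt{d(1-d)}},& d\ge 1/2,\end{cases}
$$

with $O(\sqrt T)$ regret and violation, both with high probability and in expectation. It uses one gradient per round, needs no smoothness and does not know $d$. No learner with polynomially many queries does better. For learners with unlimited queries and computation, we prove that $\alpha(d)$ is the best ratio admitting dimension-free sublinear bounds if and only if $d\ge1/2$ or $1/d$ is an integer.

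## 1 Introduction

In online optimization, a learner repeatedly selects an action $x_t$ from a convex set $\mathcal X$ and then sees a utility $f_t$. For concave utilities, gradient ascent comes within $O(\sqrt T)$ of the best fixed action (Zinkevich 2003). For monotone DR-submodular utilities, the same is true against a $1-1/e$ fraction of that action's reward (Chen, Hassani and Karbasi 2018).

Actions often also consume a resource at a random price. An advertiser, for example, spreads a campaign budget over websites and learns what each placement cost only afterwards. Raut, Sadeghi and Fazel (2020) formalized this problem. Their Online Lagrangian Frank-Wolfe (OLFW) algorithm keeps the ratio $1-1/e$ and overspends by $\tilde O(\sqrt T)$.

However, $1-1/e$ is a barrier only when the affordable share of the inventory tends to zero. We show that an advertiser who can afford half of it can guarantee $3/4$, and one who can afford nine tenths can guarantee $15/16$. Our contributions are as follows.

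- In Section 4.1, we introduce Anchored Gradient Ascent (AGA), which mixes a gradient iterate with a feasible point that is large in every coordinate.
- In Sections 4.2 and 4.3, we prove $O(\sqrt T)$ regret and violation at the ratio $\alpha(d)>1-1/e$, over general convex domains. The main high probability bounds depend on neither the budget nor the dimension.
- In Section 4.4, we show that $\alpha(d)$ is optimal for query-efficient learners. We also determine exactly the densities at which it is optimal for all learners.

The curve $\alpha$ itself is known: it is the offline threshold for set functions under a cardinality constraint (Feldman and Kuhnle 2025). Our contributions are its attainment online under an unknown constraint and the results on unrestricted learners. Proofs omitted from the main text are in the Appendix.

### 1.1 Notation

We write $[T]=\{1,\dots,T\}$ and $[a]_+=\max\{a,0\}$. The order $\preceq$, the product $\odot$, and quotients and exponentials of vectors are coordinatewise. The norm is Euclidean, $\mathcal P_{\mathcal K}$ is the projection onto $\mathcal K$, and $\mathbf 1$ is the all-ones vector.

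## 2 Preliminaries

### 2.1 DR-submodular functions

**Definition 1.** A $C^1$ function $f$ on a box $[0,u]$ is DR-submodular if $x\preceq y$ implies $\nabla f(x)\succeq\nabla f(y)$.

For $C^2$ functions, this means that all second partial derivatives are non-positive. Such a function is concave along non-negative directions, and

$$
\langle\nabla f(y),y-x\rangle\le f(y)-f(x)\le\langle\nabla f(x),y-x\rangle\qquad(x\preceq y).\tag{1}
$$

If $f$ is also monotone with $f(0)=0$, then $0\preceq\nabla f(x)\preceq\nabla f(0)$, and $f(\lambda x)\ge\lambda f(x)$ for $\lambda\in[0,1]$.

### 2.2 Concentration inequalities

We use three standard bounds.

- **McDiarmid (1989).** If $Y$ is a function of $k$ independent variables, each of which can change it by at most $c$, then $\mathbb P(Y\ge\mathbb EY+r)\le e^{-2r^2/(kc^2)}$.
- **Pinelis (1994).** If $S$ is a sum of $k$ Euclidean martingale differences of norm at most $c$, then $\mathbb P(\|S\|\ge r)\le2e^{-r^2/(2kc^2)}$. For one tail of a scalar sum, the factor 2 can be dropped (Azuma's inequality).
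- **Hoeffding (1963).** The average of $k$ samples drawn without replacement from numbers in $[0,1]$ deviates from its mean by $r$ or more with probability at most $2e^{-2kr^2}$.

## 3 Problem statement

At round $t\in[T]$, the learner commits to $x_t\in\mathcal X$. It then observes $f_t$ and a cost vector $p_t$, and earns $f_t(x_t)$. The total budget is $B_T>0$, and we put $b=B_T/T$. We make the following assumptions.

**A1.** $\mathcal X\subset\mathbb R^n_+$ is compact and convex, contains $0$, and has diameter at most $R$. Let $u_i=\max_{x\in\mathcal X}x_i$. We discard coordinates with $u_i=0$.

**A2.** Each $f_t$ is monotone and DR-submodular on $[0,u]$, with $f_t(0)=0$ and $\|\nabla f_t(0)\|\le\beta$. It may depend on the past and on $x_t$, but not on random choices that the learner has yet to make.

**A3.** The $p_t\in\mathbb R^n_+$ are i.i.d. with $\|p_t\|\le\beta$, unknown mean $p$ and covariance $\Sigma$.

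This is the setting of Raut, Sadeghi and Fazel, without smoothness. Their proof evaluates $f_t$ at coordinatewise maxima, which can lie outside $\mathcal X$. We therefore make explicit the usual convention that $f_t$ is defined, and can be queried, on the enclosing box. Note that $0\le f_t\le\beta R$ on $\mathcal X$.

### 3.1 Performance metric

Let $\mathcal X^*=\{x\in\mathcal X:\langle p,x\rangle\le b\}$.

**Definition 2.** The $a$-regret and the two measures of violation are

$$
R_T(a)=a\max_{o\in\mathcal X^*}\sum_{t=1}^Tf_t(o)-\sum_{t=1}^Tf_t(x_t),
$$

$$
C_T=\sum_{t=1}^T\langle p,x_t\rangle-B_T,\qquad C_T^+=\sum_{t=1}^T[\langle p,x_t\rangle-b]_+ .
$$

Clearly $C_T\le C_T^+$. Our upper bounds concern $C_T^+$ and our lower bounds concern $C_T$.

**Definition 3.** The density of a compact convex set $\mathcal K\subset[0,u]$ is

$$d(\mathcal K)=\max\{c:\ a\succeq cu\text{ for some }a\in\mathcal K\}.$$

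A maximizing $a$ is called an anchor. We write $d=d(\mathcal X^*)$.

The density is always positive. Indeed, averaging the $n$ points that define $u$ gives a point of $\mathcal X$ above $u/n$, and a positive multiple of it meets the budget. If $\mathcal X=[0,u]$, then

$$d=\min\{1,b/\langle p,u\rangle\}\ge\min\{1,b/(\beta R)\},$$

whatever the dimension.

### 3.2 Related work

Sadeghi, Raut and Fazel (2020) extended the problem to convex constraints. Nie, Aggarwal and Quinn (2024) reduced the number of gradient queries to one. To our knowledge, no earlier guarantee for this problem has a ratio above $1-1/e$.

| Paper | Ratio | Regret | Violation | Gradients per round |
|---|---|---|---|---|
| Raut et al. (2020) | $1-1/e$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Sadeghi et al. (2020) | $1-1/e$ | $\sqrt T$ | $\sqrt T$ | $\sqrt T$ |
| Nie et al. (2024) | $1-1/e$ | $\sqrt T$ | $T^{3/4}$ | $1$ |
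| This paper | $\alpha(d)>1-1/e$ | $\sqrt T$ | $\sqrt T$ | $1$ |

*Table 1: Guarantees under stochastic constraints with $B_T=\Theta(T)$, ignoring logarithmic factors.*

Density has been studied offline. Measured continuous greedy attains $1-(1-d)^{1/d}$ (Feldman, Naor and Schwartz 2011). Filmus, Schwartz and Smal (2025) proved a hardness curve for cardinality constraints that matches this when $1/d$ is an integer. Feldman and Kuhnle (2025) closed the remaining gap, using the continuous double greedy method of Buchbinder et al. (2014) for $d\ge1/2$.

Online, Aggarwal and Lu (2026) use a supplied diagonal point of a known down-closed set to obtain ratios between $4/9$ and $1/2$ for non-monotone utilities.

## 4 Anchored Gradient Ascent (AGA) algorithm

We first describe the algorithm, then analyze it with high probability and in expectation, and finally discuss optimality.

### 4.1 Algorithm

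For a density $c\in(0,1]$ and a point $z\in[0,u]$, we define a weight $\theta(c)\in[0,1]$ and a random vector $G(f,z,c)$ that costs one gradient query. Put $\zeta=z/u$.

**Case $c\le1/2$.** Let $\tau=-\ln(1-c)/c$ and $\theta=(1-c)\tau$, so that $\alpha(c)=1-e^{-\tau}$. Draw $s\in[0,\tau]$ with probability density $e^{s-\tau}/\alpha(c)$, and set

$$
G=\alpha(c)\,e^{-s\zeta}\odot\nabla f\big(u\odot(\mathbf 1-e^{-s\zeta})\big).
$$

**Case $c>1/2$.** Let $q=\sqrt{1-c}/(\sqrt c+\sqrt{1-c})$ and $\theta=2q(1-q)\le1/2$, so that $\alpha(c)=1-q^2$. Let $w=\theta\zeta+(1-\theta)c\mathbf 1$. Draw $s$ uniformly from $[0,1]$, and let $G$ be one of the following, each with probability $1/2$:

$$
2\theta(\mathbf 1-w)\odot\nabla f(u\odot sw),\qquad 2\theta\, w\odot\nabla f\big(u\odot(sw+(1-s)\mathbf 1)\big).
$$

In both cases $0\preceq G\preceq\nabla f(0)$, so $\|G\|\le\beta$. The following inequality is the basis of the analysis.

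**Lemma 1.** Let $f$ satisfy A2, and let $z,o,x\in[0,u]$ with $x\succeq\theta(c)z+(1-\theta(c))cu$. Then

$$
\alpha(c)f(o)-f(x)\le\langle\mathbb E\,G(f,z,c),\,o-z\rangle .
$$

**Lemma 2.** On $(0,1]$, $\alpha(c)$ is increasing and exceeds $1-1/e$, and $\alpha(c)/c$ is decreasing.

Lemma 1 reduces the problem to online linear optimization once an anchor is available. We estimate the feasible set and its anchor in doubling epochs. Throughout Sections 4.1–4.3, $k$ ranges over the powers of two $1,2,4,\dots$ below $T$.

> **Algorithm 1: Anchored Gradient Ascent**
>
> **Input:** margins $\gamma_k$ and a number $K\ge1$ of queries per round.
>
> Play $x_1=0$. For each epoch $k$, consisting of the rounds $k<t\le\min\{2k,T\}$:
>
> 1. If $b+\gamma_k\le0$, play $0$ throughout the epoch and skip the remaining steps.
> 2. Let $\widehat p_k=\frac1k\sum_{t\le k}p_t$ and $\mathcal X_k=\{x\in\mathcal X:\langle\widehat p_k,x\rangle\le b+\gamma_k\}$.
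> 3. Compute $d_k=d(\mathcal X_k)$ and an anchor $a_k$. Set $z_{k+1}=0$ and $\mu_k=R/(\beta\sqrt k)$.
> 4. In each round $t$ of the epoch:
>    - Play $x_t=\theta(d_k)z_t+(1-\theta(d_k))a_k$.
>    - Let $G_t$ be the average of $K$ independent copies of $G(f_t,z_t,d_k)$.
>    - Set $z_{t+1}=\mathcal P_{\mathcal X_k}(z_t+\mu_kG_t)$.

Step 3 is a convex program, solved $O(\log T)$ times in total. By convexity, the action in step 4 lies in $\mathcal X_k$.

For the analysis, define

$$
e_k=R\|\widehat p_k-p\|,\qquad\lambda_k=\min\Big\{1,\frac{[b+\gamma_k]_+}{b+e_k}\Big\}.
$$

Let $\xi_t=\bar G_t-G_t$, where $\bar G_t$ is the mean of $G_t$ over the sampling in round $t$. Let $k(t)$ be the epoch of round $t$, and put

$$
M=R\Big\|\sum_t\lambda_{k(t)}\xi_t\Big\|-\sum_t\langle\xi_t,z_t\rangle,
$$

where both sums run over the rounds in which step 4 is executed.

**Lemma 3.** For any margins, every run satisfies

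$$
R_T(\alpha(d))\le5\beta R\sqrt T+M+\frac{2\beta R}{b}\sum_kk[e_k-\gamma_k]_+,\qquad C_T^+\le\sum_kk[e_k+\gamma_k]_+ .
$$

### 4.2 Performance analysis with high probability

Fix $\epsilon\in(0,1)$, and set

$$
\ell=\ln(6/\epsilon),\qquad r_k=\frac{\beta R}{\sqrt k}\Big(1+\sqrt{\ell+\ln(T/k)}\Big).
$$

**Lemma 4.** We have $\sum_kkr_k\le11\beta R\sqrt{T\ell}$. With probability at least $1-\epsilon$, both $e_k\le r_k$ for all $k$ and $M\le6\beta R\sqrt{T\ell/K}$.

**Theorem 1 (High probability regret and violation bounds).** With $\gamma_k=r_k$, with probability at least $1-\epsilon$,

$$
R_T(\alpha(d))\le\big(5+6\sqrt{\ell/K}\big)\beta R\sqrt T\qquad\text{and}\qquad C_T^+\le22\,\beta R\sqrt{T\ell}.
$$

**Proof.** On the event of Lemma 4, $[e_k-\gamma_k]_+=0$ and $e_k+\gamma_k\le2r_k$. Substitute these and the bound on $M$ into Lemma 3. ∎

Reversing the sign of the margins removes the violation.

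**Theorem 2 (No violation).** With $\gamma_k=-r_k$, with probability at least $1-\epsilon$, every action lies in $\mathcal X^*$ and

$$
R_T(\alpha(d))\le\Big(5+6\sqrt{\ell/K}+\frac{44\beta R}{b}\sqrt\ell\Big)\beta R\sqrt T .
$$

**Proof.** On the event of Lemma 4, $[e_k+\gamma_k]_+=0$ and $e_k-\gamma_k\le2r_k$. Apply Lemma 3. ∎

### 4.3 Performance analysis in expectation

**Theorem 3 (Expected regret and violation bounds).** With $\gamma_k=0$ and $K=1$,

$$
\mathbb E R_T(\alpha(d))\le7\Big(1+\frac{R\sqrt{\operatorname{Tr}\Sigma}}{b}\Big)\beta R\sqrt T,\qquad\mathbb EC_T^+\le4R\sqrt{T\operatorname{Tr}\Sigma}.
$$

**Proof.** Since $\mathbb E\|\widehat p_k-p\|^2=\operatorname{Tr}\Sigma/k$, we have $\mathbb Ee_k\le R\sqrt{\operatorname{Tr}\Sigma/k}$. The $\xi_t$ are martingale differences of norm at most $2\beta$, and $\lambda_{k(t)}$ and $z_t$ are predictable. Orthogonality of martingale differences gives $\mathbb EM\le2\beta R\sqrt T$. Now take expectations in Lemma 3 and use $\sum_k\sqrt k\le3.42\sqrt T$. ∎

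### 4.4 Optimality of the ratio

Our lower bounds use $\mathcal X=[0,1]^n$ and known, deterministic costs. The utilities are $L$-smooth, and the scale-free quantities $\beta R$ and $LR^2$ are bounded independently of $n$ and $T$. The instances therefore also meet the smoothness assumption of Raut, Sadeghi and Fazel.

The first bound adapts the offline barrier of Feldman and Kuhnle (2025) to gradient queries and cumulative budgets.

**Theorem 4 (Query-limited learners).** Let $d\in(0,1/2]$ and $0<\eta\le1-\alpha(d)$. There are constants $\lambda,c_0,C>0$ and infinitely many $n$ with the following property. Suppose a learner accesses the utilities through value and gradient queries, and its queries and actions number at most $e^{c_0n}$ in total. Then on some instance of density $d$ with $\beta R,\,LR^2\le C$,

$$
\mathbb E[R_T(\alpha(d)+\eta)+\lambda C_T]\ge\eta T/2 .
$$

This bound does not apply to a learner that sees all of $f_t$ after each round and has unlimited computation. To treat such learners, fix $d\in(0,1)$ and let $s=\lfloor1/d\rfloor$. Define $w_s,w_{s+1}\ge0$ and $\sigma\in(0,1)$ by

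$$
\sum_{j=s}^{s+1}w_j=1,\qquad\sum_{j=s}^{s+1}\frac{w_j}{j}=d,\qquad\sum_{j=s}^{s+1}w_j\sigma^{1/j}=1-d.\tag{2}
$$

Put $\bar\alpha(d)=1-\sigma$. This is the curve of Filmus, Schwartz and Smal (2025).

**Theorem 5 (All learners).** For each $d\in(0,1)$ there is $\lambda>0$ with the following property. For every $T$, every $0<\eta\le1-\bar\alpha(d)$ and every learner, some instance of density $d$ with $\beta R\le2(s+1)$ and $LR^2\le2s(s+1)$ has

$$
\mathbb E[R_T(\bar\alpha(d)+\eta)+\lambda C_T]\ge\eta T-1 .
$$

The utilities are fixed in advance, and the dimension is $2^{O_d(T)}$.

At some densities, unlimited computation does help. This follows from a strict form of the correlation gap inequality.

**Lemma 5.** Let $d<1/2$, with $1/d$ not an integer. There is $\eta(d)>0$, independent of the dimension, such that for every $f$ satisfying A2 and every finitely supported random $O\in[0,u]$,

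$$
f\big(\theta(d)\,\mathbb EO+(1-\theta(d))\,du\big)\ge(\alpha(d)+\eta(d))\,\mathbb Ef(O).
$$

**Theorem 6 (Exceeding the query barrier).** Let $d$ be as in Lemma 5. There is a computationally unrestricted learner that, given $d$, satisfies

$$
R_T(\alpha(d)+\eta(d))\le5\beta R\sqrt T,\qquad C_T^+\le22\beta R\sqrt{T\ell}
$$

with probability at least $1-\epsilon$, on every instance of density at least $d$.

**Proof.** Let $f^+(z)=\sup\{\mathbb Ef(O):\mathbb EO=z\}$, where $O\in[0,u]$ is finitely supported. This function is concave and dominates $f$.

It is also $\beta$-Lipschitz. Given $O$ with mean $z$ and a target mean $z'$, shrink each coordinate of $O$ affinely toward $0$ or toward $u_i$. This gives $O'$ with $\mathbb EO'=z'$ and $\mathbb E|O_i'-O_i|=|z_i'-z_i|$. Hence

$$|\mathbb Ef(O')-\mathbb Ef(O)|\le\sum_i\partial_if(0)|z_i'-z_i|\le\beta\|z'-z\|.$$

Thus $f^+$ has a supergradient of norm at most $\beta$ at every point of the box.

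Run Algorithm 1 with $\gamma_k=r_k$, with $\theta(d)$ in place of $\theta(d_k)$, and with such a supergradient of $f_t^+$ at $z_t$ as $G_t$. If $e_k\le r_k$ for all $k$, then $\mathcal X^*\subset\mathcal X_k$ and $a_k\succeq du$. Lemma 5 and monotonicity give

$$f_t(x_t)\ge(\alpha(d)+\eta(d))f_t^+(z_t).$$

Gradient ascent bounds $\sum_t(f_t^+(o)-f_t^+(z_t))$ by $\beta R\sqrt k$ in epoch $k$, for every $o\in\mathcal X^*$. Summing over epochs and adding $\beta R$ for round 1 proves the regret bound. The violation is bounded as in Theorem 1. ∎

Call a ratio *attainable at density $d$* if some learner has expected regret and expected violation at most $\beta R\cdot o(T)$, uniformly over instances of density $d$ in all dimensions.

**Corollary 1.** Let $d\in(0,1)$. Among learners with $\operatorname{poly}(n,T)$ queries, the largest attainable ratio is $\alpha(d)$. Among all learners, it is $\alpha(d)$ if and only if $d\ge1/2$ or $1/d$ is an integer.

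**Proof.** If $d=1/s$, then (2) gives $\sigma=(1-d)^s$. If $d>1/2$, then $w_1=2d-1$ and $w_2=2(1-d)$, and the last equation of (2) becomes $d\sigma=(1-d)(1-\sqrt\sigma)^2$. In both cases $\bar\alpha(d)=\alpha(d)$. The claims now follow from Theorems 4 and 5, and from Theorems 1 and 6 with $\epsilon=1/T$. ∎

**Remark.** The rate $\beta R\sqrt T$ is also optimal at the ratio $\alpha(d)$, for fixed $d<1$. Take $\mathcal X=[0,1]^n$ with $n=\lceil T/d\rceil$, $p=\mathbf 1/n$ and $b=d$. Let $f_t(x)=x_{i_t}$ for independent uniform indices $i_t$. The benchmark earns $T$, while the learner's expected reward equals its expected spending. Since $\beta R=\sqrt n$,

$$\mathbb E[R_T(\alpha(d))+C_T]=(\alpha(d)-d)T=\Omega_d(\beta R\sqrt T).$$

### 4.5 Relation with previous results

- **Raut, Sadeghi and Fazel (2020).** Theorem 1 strengthens their Theorems 1 and 2. The ratio is strictly larger, and the violation bound loses its factors $T/B_T$ and $\sqrt{\log(nT)}$. If the benchmark earns $\Omega(T)$, our $(1-1/e)$-regret is $-\Omega(T)$ for fixed $d$. Theorem 3 replaces their $\tilde O(T^{3/4})$ expected regret by $O(\sqrt T)$, again at the larger ratio. The use of an empirical cost with a confidence margin follows their paper.
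- **Linearization.** Lemma 1 is an upper-linearization in the sense of Pedramfar and Aggarwal (2024), building on the boosting method of Zhang et al. (2022). Its first case follows the measured continuous greedy path, which Lu et al. (2026) linearized for non-monotone functions. Its second case follows the double greedy paths, and its field has the same form as that of Aggarwal and Lu (2026).
- **Filmus, Schwartz and Smal (2025).** They mix an LP solution with the uniform point for maximum coverage. Our anchor plays the same role. Theorem 5 uses their coverage gadgets, together with random translations that hide the benchmark even after earlier utilities have been fully revealed.
- **Concave relaxations.** Si Salem et al. (2024) run online convex optimization on concave relaxations, as we do in Theorem 6. Lemma 5 is to be compared with the $1-1/e$ bound for the concave closure due to Calinescu et al. (2007).

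## 5 Numerical values

The table evaluates the two curves from their formulas; we report no experiments.

| $d$ | $1/10$ | $1/4$ | $1/3$ | $2/5$ | $1/2$ | $2/3$ | $9/10$ |
|---|---|---|---|---|---|---|---|
| $\alpha(d)$ | .651 | .684 | .704 | .721 | .750 | .828 | .938 |
| $\bar\alpha(d)$ | .651 | .684 | .704 | .725 | .750 | .828 | .938 |

For instance, the quadratic experiment of Raut, Sadeghi and Fazel has $\mathcal X=[0,1]^2$, $p=(1,2)$ and $b=2$. Its density is $2/3$, so the guaranteed ratio rises from $0.632$ to $2\sqrt2-2\approx0.828$.

## 6 Conclusion and future work

We determined the optimal ratio, as a function of density, for query-efficient online DR-submodular maximization under a stochastic budget. We also identified the densities at which unlimited computation improves it. At those densities we show only that the unrestricted threshold lies in $(\alpha(d),\bar\alpha(d)]$, and its exact value remains open. Another question is the best regret at the ratio $\alpha(d)$ under bandit feedback.

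# Appendix

## A Proof of Lemma 1

The inequality is invariant under rescaling of coordinates, so we take $u=\mathbf 1$.

**Case $c\le1/2$.** Let $y(s)=\mathbf 1-e^{-sz}$ and $v(s)=e^{-sz}\odot\nabla f(y(s))$. The point $y(s)+e^{-sz}\odot o$ lies in the cube and dominates $o$. Monotonicity and (1) therefore give

$$f(o)\le f(y(s))+\langle v(s),o\rangle .$$

Since $\frac{d}{ds}f(y(s))=\langle v(s),z\rangle$, it follows that

$$
\frac{d}{ds}\big[e^{s-\tau}f(y(s))\big]\ge e^{s-\tau}\big(f(o)-\langle v(s),o-z\rangle\big).
$$

Integrating over $[0,\tau]$ yields $f(y(\tau))\ge\alpha(c)f(o)-\langle\mathbb EG,o-z\rangle$.

The concave function $r\mapsto1-e^{-\tau r}$ has value $c$ and slope $\theta$ at $r=c$. Hence $y(\tau)\preceq\theta z+(1-\theta)c\mathbf 1\preceq x$, and monotonicity completes this case.

**Case $c>1/2$.** Define

$$
A=\int_0^1\nabla f(sw)\,ds,\qquad B=\int_0^1\nabla f(sw+(1-s)\mathbf 1)\,ds.
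$$

Then $A\succeq B$, and

$$
\langle A,w\rangle=f(w),\qquad\langle B,\mathbf 1-w\rangle=f(\mathbf 1)-f(w),\qquad\mathbb EG=\theta\big[(\mathbf 1-w)\odot A+w\odot B\big].
$$

The point $sw+(1-s)o$ lies between $sw$ and $sw+(1-s)\mathbf 1$. Also, $o-w=o\odot(\mathbf 1-w)-w\odot(\mathbf 1-o)$. Integrating the gradient along the segment between $w$ and $o$ gives

$$
f(o)-f(w)\le\langle A,o\odot(\mathbf 1-w)\rangle-\langle B,w\odot(\mathbf 1-o)\rangle .
$$

Multiplying by $\theta$ and writing $o=z+(o-z)$, we get

$$
\theta(f(o)-f(w))\le\langle\mathbb EG,o-z\rangle+\langle A,\theta z\odot(\mathbf 1-w)\rangle-\langle B,\theta w\odot(\mathbf 1-z)\rangle.\tag{3}
$$

The definition of $q$ gives $(1-\theta)c=(1-q)^2$, so $\theta z_i=w_i-(1-q)^2$. With $D_i=(w_i-(1-q))^2$, direct expansion shows that

$$
\theta z_i(1-w_i)=q^2w_i-D_i,\qquad\theta w_i(1-z_i)=(1-q)^2(1-w_i)-D_i .
$$

The last two terms of (3) therefore equal

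$$q^2f(w)-(1-q)^2(f(\mathbf 1)-f(w))-\langle A-B,D\rangle.$$

Since $\langle A-B,D\rangle\ge0$ and $\theta+q^2+(1-q)^2=1$, we obtain

$$
\theta f(o)+(1-q)^2f(\mathbf 1)-f(w)\le\langle\mathbb EG,o-z\rangle .
$$

Finally, $f(\mathbf 1)\ge f(o)$, $f(x)\ge f(w)$ and $\theta+(1-q)^2=\alpha(c)$. ∎

## B Proof of Lemma 2

Both formulas for $\alpha$ equal $3/4$ at $c=1/2$.

On $(0,1/2]$, the quantity $\tau=\sum_{j\ge0}c^j/(j+1)$ is increasing and exceeds 1. So $\alpha=1-e^{-\tau}$ is increasing and exceeds $1-1/e$. Moreover,

$$\frac{\alpha(c)}c=\frac{1-e^{-\tau}}{\tau}\cdot\frac\tau c.$$

The first factor decreases in $\tau$. The second has derivative at most $-c^{-2}+(1-c)^{-1}<0$.

On $[1/2,1]$, put $v=\sqrt{(1-c)/c}$, which decreases in $c$. Then $\alpha(c)=1-v^2/(1+v)^2$ and $\alpha(c)/c=1+2v^3/(1+v)^2$. Both claims follow. ∎

## C Proof of Lemma 3

Let $o\in\mathcal X^*$ be the benchmark. Round 1 contributes at most $\beta R$ to the regret and nothing to the violation.

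An epoch with $b+\gamma_k\le0$ has no violation. Its regret is at most $k\beta R\le k\beta R[e_k-\gamma_k]_+/b$.

Consider any other epoch. Since $x_t\in\mathcal X_k$, we have $\langle p,x_t\rangle-b\le\gamma_k+e_k$, which proves the violation bound.

Every $x\in\mathcal X^*$ satisfies $\langle\widehat p_k,x\rangle\le b+e_k$. Thus $\lambda_k\mathcal X^*\subset\mathcal X_k$ and $d_k\ge\lambda_kd$. By Lemma 2 and $f_t(\lambda_ko)\ge\lambda_kf_t(o)$,

$$
\alpha(d_k)f_t(\lambda_ko)\ge\lambda_k^2\alpha(d)f_t(o)\ge\alpha(d)f_t(o)-2(1-\lambda_k)\beta R.
$$

Here $1-\lambda_k\le[e_k-\gamma_k]_+/b$. Since $a_k\succeq d_ku$, Lemma 1 gives

$$
\alpha(d_k)f_t(\lambda_ko)-f_t(x_t)\le\langle G_t+\xi_t,\lambda_ko-z_t\rangle .
$$

Projection onto $\mathcal X_k$ does not increase the distance to $\lambda_ko$, so

$$
\langle G_t,\lambda_ko-z_t\rangle\le\frac{\|z_t-\lambda_ko\|^2-\|z_{t+1}-\lambda_ko\|^2}{2\mu_k}+\frac{\mu_k\beta^2}{2}.
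$$

Over the epoch, these terms sum to at most $\beta R\sqrt k$. Over all epochs, the terms involving $\xi_t$ sum to at most $M$, because $\|o\|\le R$. The lemma follows from $1+\sum_k\sqrt k\le5\sqrt T$. ∎

## D Proof of Lemma 4

We have $\sqrt{\ell+\ln(T/k)}\le\sqrt\ell+(T/k)^{1/4}$. Geometric summation gives $\sum_k\sqrt k\le3.42\sqrt T$ and $\sum_kk^{1/4}\le6.29\,T^{1/4}$. As $\ell\ge\ln6$,

$$
\sum_kkr_k\le\beta R\sqrt T\,(9.71+3.42\sqrt\ell)\le11\beta R\sqrt{T\ell}.
$$

Next, $\mathbb Ee_k\le\beta R/\sqrt k$. Two non-negative vectors of norm at most $\beta$ are at distance at most $\sqrt2\beta$, so changing one sample changes $e_k$ by at most $\sqrt2\beta R/k$. McDiarmid's inequality gives $\mathbb P(e_k>r_k)\le e^{-\ell}k/T$. These probabilities sum to at most $2e^{-\ell}$.

Finally, split each $\xi_t$ into its $K$ samples. Each of the two sums in $M$ then consists of at most $KT$ martingale differences, bounded by $2\beta/K$ and $2\beta R/K$ respectively. By the inequalities of Pinelis and Azuma,

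$$M\le2\beta R\sqrt{8T\ell/K}\le6\beta R\sqrt{T\ell/K}$$

except with probability $3e^{-\ell}$. The total failure probability is at most $5e^{-\ell}<\epsilon$. ∎

## E Proof of Theorem 4

Choose a rational $c\in(0,d]$ with $1-(1-d)^{1/c}\le\alpha(d)+\eta/16$, and let $\rho=1-\eta/8$. For $(a,a')\in[0,1]^2$, put $m=ca+(1-c)a'$ and $r=a-a'$. Define

$$
h(a,a')=1-(1-\rho a)(1-\rho a')^{1/c-1},\qquad H(m)=1-(1-\rho m)^{1/c}.
$$

Since $1/c\ge2$, both are smooth, monotone and DR-submodular in $(a,a')$. Their values and gradients agree when $a=a'$. Hence $D=h-H(m)$ satisfies $|D|=O(r^2)$ and $\|\nabla D\|=O(|r|)$.

**Hiding the asymmetry.** We use the smoothing idea of Vondrák (2013). Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,0]$ and 1 on $[1,\infty)$. For $\Lambda\ge1$, let $\chi(r)=\psi(1+\ln|r|/\Lambda)$, with $\chi(0)=0$. Then $\chi(1)=1$, and $\chi(r)=0$ for $|r|\le\delta:=e^{-\Lambda}$. Also, $|r\chi'(r)|+|r^2\chi''(r)|=O(1/\Lambda)$.

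Let $\partial$ be any first or second partial derivative. By the product rule, $\partial(H+\chi D)$ differs from $(1-\chi)\partial H+\chi\,\partial h$ by at most $C_1/\Lambda$, where $C_1$ does not depend on $\Lambda$. Set $\nu=C_1/(c^2\Lambda)$ and

$$
\widehat h=H(m)+\chi(r)D+\nu(3m-m^2).
$$

The last term has first partials at least $\nu c$ and second partials at most $-2\nu c^2$. Thus $\widehat h$ is monotone and DR-submodular. It satisfies $\widehat h(0,0)=0$ and $\widehat h(1,0)\ge\rho$. For $|r|\le\delta$, it equals $\widehat H(m):=H(m)+\nu(3m-m^2)$.

Choose $\Lambda$ so that $2\nu\le\eta/16$. Bounding the concave function $1-(1-m)^{1/c}$ by its tangent at $d$ gives

$$
\widehat H(m)\le\alpha(d)+\eta/8+\lambda(m-d),\qquad\lambda=c^{-1}(1-d)^{1/c-1}.\tag{4}
$$

**The instance.** Take $n$ with $cn$ an integer, $p_t=\mathbf 1/n$ and $b=d$. Let $S\subset[n]$ be a uniformly random set of size $cn$. Every utility equals $f_S(x)=\widehat h(a,a')$, where $a$ and $a'$ are the averages of $x$ on $S$ and on its complement.

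Then $m=\langle p,x\rangle$, $R=\sqrt n$, $\beta=O(n^{-1/2})$ and $L=O(1/n)$. The indicator of $S$ is feasible and earns at least $\rho T$.

Fix the learner's random bits and run it on $\widehat H(\langle p,x\rangle)$, which does not depend on $S$. At each point queried or played, $|r|\le2|a-m|$. Hoeffding's inequality gives $\mathbb P(|r|\ge\delta)\le2e^{-cn\delta^2/2}$.

Let $c_0=c\delta^2/4$. Except with probability $2e^{-c_0n}$, all these points have $|r|<\delta$. Values and gradients then agree, so the run on $f_S$ is identical and (4) bounds every reward.

In all cases, $f_S-\lambda(m-d)$ is bounded by a constant. For large $n$, we conclude that

$$
\mathbb E\Big[\sum_tf_S(x_t)-\lambda C_T\Big]\le(\alpha(d)+\eta/4)T.
$$

Since $(\alpha(d)+\eta)\rho\ge\alpha(d)+7\eta/8$, some $S$ satisfies the claim. ∎

## F Proof of Theorem 5

Let $Q=s(s+1)$ and $\Gamma=\mathbb Z_Q^N$, with $N$ chosen below. The coordinates are the pairs $(j,\omega)\in\{s,s+1\}\times\Gamma$, so $n=2|\Gamma|$. Set $p_{j,\omega}=w_j/|\Gamma|$ and $b=d$. Since $\langle p,\mathbf 1\rangle=1$, the density is $d$.

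Let $c_j=\lambda w_j/(j\sigma^{1-1/j})$, where $\lambda$ is chosen so that $c_s+c_{s+1}=1$. Draw independent uniform $v_{t,i}\in\Gamma$ for $t\in[T]$ and $i\in[s+1]$. Define

$$
f_t(x)=\sum_{j=s}^{s+1}c_j\Big(1-\frac1{|\Gamma|}\sum_{\omega\in\Gamma}\prod_{i=1}^j\big(1-x_{j,\omega+v_{t,i}}\big)\Big).
$$

These functions are normalized, monotone and DR-submodular, even if some translations coincide. Each partial derivative is at most $(s+1)/|\Gamma|$. Each absolute row sum of the Hessian is at most $s(s+1)/|\Gamma|$. This gives the stated bounds on $\beta R$ and $LR^2$.

**The learner.** Let $m_j$ be the average of $x_t$ on block $j$. The translations of round $t$ are independent of $x_t$. Taking tangents at $m_j=1-\sigma^{1/j}$ and using (2), we get

$$
\begin{aligned}
\mathbb E[f_t(x_t)\mid x_t]&=\sum_jc_j\big(1-(1-m_j)^j\big)\\
&\le1-\sigma+\lambda\sum_jw_j\big(m_j-1+\sigma^{1/j}\big)\\
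&=\bar\alpha(d)+\lambda(\langle p,x_t\rangle-d).
\end{aligned}\tag{5}
$$

**The benchmark.** Let $J=(s+1)T$, and consider the homomorphism $y\mapsto(\langle y,v_{t,i}\rangle)_{t,i}$ from $\Gamma$ to $\mathbb Z_Q^J$. If it is not onto, some nonzero $e\in\mathbb Z_Q^J$ annihilates its image. This means that $\sum_{t,i}e_{t,i}v_{t,i}=0$.

For fixed $e\ne0$, the $N$ coordinates of this sum are independent and uniform on a nontrivial subgroup. The map therefore fails to be onto with probability at most $Q^J2^{-N}$. This is at most $1/T$ for some $N=O_d(T)$.

When the map is onto, choose $y$ with $\langle y,v_{t,i}\rangle\equiv i\pmod Q$ for all $t,i$. Set $o_{j,\omega}=1$ if $\langle y,\omega\rangle\equiv0\pmod j$, and $o_{j,\omega}=0$ otherwise.

The homomorphism $\langle y,\cdot\rangle$ takes the value 1, so it is onto $\mathbb Z_Q$. Block $j$ of $o$ thus has average $1/j$, and $\langle p,o\rangle=d$ by (2). For every $t$ and $\omega$, some $i\in[j]$ has $o_{j,\omega+v_{t,i}}=1$. Hence $f_t(o)=1$ in every round.

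The expected benchmark reward is therefore at least $T-1$. Together with (5), this proves the bound on average over the translations, and so for some fixed choice of them. ∎

## G Proof of Lemma 5

The idea is that near equality at the ratio $\alpha(d)$ determines how the function changes when we remove the overlaps between independent copies of $O$. With $\lceil1/d\rceil$ copies, the resulting constraints are inconsistent.

**Reductions.** We may take $u=\mathbf 1$. We may also take $O\in\{0,1\}^n$, as follows. By continuity, it suffices to treat coordinates that are multiples of some $1/N$. Replace coordinate $i$ by $N$ copies, apply $f$ to the averages of the copies, and select a uniformly random set of $NO_i$ copies. Both sides of the inequality are unchanged, and the new function is monotone and DR-submodular.

We identify $O$ with a set. Put $z=\mathbb EO$ and normalize $\mathbb Ef(O)=1$; the case $\mathbb Ef(O)=0$ is trivial.

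Let $g(y)=1-f(\mathbf 1-y)$. Its gradient is non-negative and nondecreasing. For any $y$ in the cube, even one that depends on $O$, monotonicity gives $g(y\odot(\mathbf 1-O))\le1-f(O)$. By (1),

$$
\mathbb Eg(y)\le\mathbb E\sum_{i\in O}y_i\partial_ig(y).\tag{6}
$$

For deterministic $y$, this reads $g(y)\le\langle y\odot\nabla g(y),z\rangle$. Consequently,

$$
s\mapsto e^sg(y\odot e^{-sz})\ \text{ is nonincreasing for every fixed }y.\tag{7}
$$

**Near equality forces the relevant marginals to be near $d$.** Let $\tau$ and $\theta$ correspond to $d$, and put $x=\theta z+(1-\theta)d\mathbf 1$. For $s\in[0,\tau]$, let

$$y(s)=(\mathbf 1-x)\odot e^{(\tau-s)z}.$$

With $r=\tau(z_i-d)\ge-\tau d$, we have $y_i(0)=(1-r)e^r$. Hence

$$
1-y_i(0)=\int_0^rte^t\,dt\ge\frac{(1-d)r^2}{2}\ge\frac{(z_i-d)^2}{4}.\tag{8}
$$

In particular, $0\preceq y(s)\preceq e^{-sz}$.

Put $\xi=1-e^\tau g(\mathbf 1-x)$, so that $f(x)=\alpha(d)+e^{-\tau}\xi$. By (7),

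$$
1-\xi\le e^sg(y(s))\le e^sg(e^{-sz})\le1.\tag{9}
$$

Thus $\xi\ge0$, and we must show that it is bounded away from zero.

Let $w^{(0)}(s)=e^sy(s)\odot\nabla g(y(s))$. Since $e^{-sz}-y(s)\succeq y(s)\odot(\mathbf 1-y(0))$, inequalities (1), (8) and (9) imply

$$
\sum_i(z_i-d)^2w_i^{(0)}(s)\le4\xi.\tag{10}
$$

**Removing overlaps.** Let $m=\lceil1/d\rceil$, so that $(m-1)d<1<md$. Take independent copies $O_1,\dots,O_m$ of $O$. Let $U_j=O_1\cup\dots\cup O_j$, with $U_0=\emptyset$.

Obtain $y^{(j)}(s)$ from $y(s)$ by setting to zero every coordinate that belongs to at least two of $O_1,\dots,O_j$. Put $w^{(j)}=e^sy^{(j)}\odot\nabla g(y^{(j)})$. Then $0\preceq w^{(j)}\preceq w^{(j-1)}$.

Define the following functions of $s$, the last one only for $j\ge1$:

$$
H_j=e^s\,\mathbb Eg(y^{(j)}),\quad A_j=\mathbb E\sum_{i\in U_j}z_iw_i^{(j)},\quad B_j=\mathbb E\sum_{i\notin U_j}z_iw_i^{(j)},\quad W_j=\mathbb E\sum_{i\in O_j}w_i^{(j)}.
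$$

Differentiating, and applying (7) to each realization, gives

$$\Delta_j:=-H_j'=A_j+B_j-H_j\ge0 .$$

For $j\ge1$, we claim that

$$
H_{j-1}-A_{j-1}\le H_j\le W_j\le B_{j-1}=H_{j-1}-A_{j-1}+\Delta_{j-1}.\tag{11}
$$

The three inequalities hold for the following reasons.

1. Passing from $y^{(j-1)}$ to $y^{(j)}$ zeroes the coordinates in $O_j\cap U_{j-1}$. Apply (1) and average over the independent set $O_j$.
2. This is (6) with $y=y^{(j)}$ and $O=O_j$.
3. The vector $w^{(j)}$ vanishes on $O_j\cap U_{j-1}$ and is at most $w^{(j-1)}$ elsewhere. Average over $O_j$.

Since $w^{(j)}$ vanishes on all overlaps, exchangeability gives $A_j=j\,\mathbb E\sum_{i\in O_j}z_iw_i^{(j)}$. Therefore

$$
|A_j-jd\,W_j|\le j\sum_iz_i|z_i-d|\,w_i^{(0)}\le2j\sqrt{\xi(1+\Delta_0)}.\tag{12}
$$

The last step uses Cauchy–Schwarz, (10), and $\sum_iz_iw_i^{(0)}=H_0+\Delta_0\le1+\Delta_0$.

**The contradiction.** Suppose that $\xi\to0$ along a sequence of instances, in arbitrary dimensions. Let $h_j=\prod_{i=0}^{j-1}(1-id)$, with $h_0=1$. We show by induction on $j\le m$ that

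$$
H_j\to h_j,\qquad A_j\to jd\,h_j,\qquad\Delta_j\to0
$$

in $L^1$ on every compact subinterval of $(0,\tau)$.

For $j=0$, we have $A_0=0$. Inequality (9) gives $H_0\to1$ and $\int_0^\tau\Delta_0\le\xi$.

Assume the claim for $j-1$. By (11), both $H_j$ and $W_j$ converge to $(1-(j-1)d)h_{j-1}=h_j$. By (12), $A_j\to jd\,h_j$. Monotone functions that converge locally in $L^1$ to a constant converge to it at every interior point. Hence, for $0<s_1<s_2<\tau$,

$$\int_{s_1}^{s_2}\Delta_j=H_j(s_1)-H_j(s_2)\to0.$$

This completes the induction.

At $j=m$, however,

$$\Delta_m\ge A_m-H_m\to(md-1)h_m.$$

This limit is positive because $(m-1)d<1<md$, which contradicts $\Delta_m\to0$. Thus $\xi$ has a positive lower bound depending only on $d$, and the lemma follows. ∎
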